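# Proportional Budget Allocations on Laminar Instances: How Far from the Core?

Claude

*Autonomous unpublished manuscript*

## Abstract

On laminar multi-winner instances, Phragmén and Rule X (the method of equal shares) select core committees. This guarantee fails when projects have different costs, and we determine how much of it survives. On laminar participatory budgeting instances with approval utilities, the worst-case factor by which a coalition can improve, up to one project, is exactly 2 for Phragmén and exactly $e$ for Rule X. The bound for Phragmén holds on all approval instances. The bound for Rule X extends to all additive utilities through a parameter $\sigma$ that equals 1 on laminar instances: the worst-case factor is $\ln\sigma+\ln\ln\sigma+e-1+o(1)$ as $\sigma\to\infty$. We also find the exact factors that several proportionality axioms guarantee on laminar instances.

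## 1 Introduction

In participatory budgeting (PB), support for projects often follows a hierarchy: some projects serve a city, some a district, and some a single street. Laminar instances model this situation. In multi-winner voting (MWV), where all costs are equal, they are well understood. Phragmén and Rule X satisfy laminar proportionality (LP) [Peters and Skowron, 2020], and LP implies the core [Los et al., 2022].

Los, Christoff and Grossi [2022] extended laminar instances to PB and found that both steps break. Neither rule satisfies LP, and LP no longer implies the core. Their counterexamples do not say whether the damage is slight or severe. We therefore ask: *on a laminar PB-instance, how much can a coalition gain by leaving with its share of the budget?*

**State of the art.** In MWV, Peters and Skowron [2020] show that PAV approximates the core within a factor of 2, and that the factor for Rule X is logarithmic in the committee size. Their comparison leaves the factor for Phragmén open. For additive utilities in PB, Peters et al. [2021] bound the factor for Rule X, up to one project, by $4\log(2u_{\max}/u_{\min})$. Here $u_{\max}$ and $u_{\min}$ are the largest and smallest positive utilities that a voter gets from a feasible bundle. Rule X fails the core even on voter-interval MWV-instances [Pierczyński and Skowron, 2022]. For cohesive groups, Skowron [2021] shows that Phragmén loses a factor of about 2 in MWV, and Filos-Ratsikas et al. [2026] study such guarantees in PB. Coalitions that block the core, however, need not be cohesive.

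The core is now known to be non-empty in MWV [Becker et al., 2026]. In PB it can be empty for cost utilities [Maly, 2023], but an up-to-one relaxation is always satisfiable [Skowron, 2026]. These existence results use new entropy-based rules and give no guarantee for Phragmén or Rule X.

**Contribution.** First, we determine the factors in Table 1. Extended justified representation favours Rule X over Phragmén, but the distance from the core ranks them in the opposite order.

Second, we extend the guarantees for both rules beyond laminar instances. Phragmén has factor 2 on the class of all approval instances, which in particular gives a constant bound for the case left open by Peters and Skowron. For Rule X we introduce the *spread* $\sigma$ of an instance and prove a bound for arbitrary additive utilities. The bound is exact at $\sigma=1$, and exact up to an additive $o(1)$ as $\sigma\to\infty$. It is smaller than the bound of Peters et al. on every instance, and it is below 3.52 on voter-interval instances with approval or cost utilities.

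Upper bounds are proved in the main text and lower bounds in the appendix.

| Rule or axioms | Core factor | Result |
|---|---|---|
| Rule X | $e$ | Theorems 1 and 2 |
| Phragmén | 2 | Theorem 3 |
| PAV | unbounded | Proposition 2 |
| LP and priceability | unbounded | Proposition 3 |
| EJR and priceability | unbounded | Proposition 3 |
| LP and PJR | 2 | Theorem 4 |
| FJR | 4 | Theorem 5 |

*Table 1: Exact core factors (Definition 3) on laminar PB-instances, which have approval utilities.*

## 2 Preliminaries

### 2.1 PB-Instances

A *PB-instance* has a set $N$ of $n$ voters, a set $C$ of projects with positive rational costs, a budget, and utilities $u_i:C\to[0,1]$. Costs and utilities extend additively to *bundles* $T\subseteq C$. We scale costs so that the budget is $n$. A group $S\subseteq N$ can *afford* $T$ if $\mathrm{cost}(T)\le|S|$, and $T$ is *feasible* if $N$ can afford it. Groups are always non-empty.

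The *supporters* of $c$ are $N_c=\{i:u_i(c)>0\}$, and we assume $N_c\ne\emptyset$. A project with one supporter is *private*. In an *approval instance* all $u_i(c)$ lie in $\{0,1\}$, and $A_i$ is the set of projects that $i$ approves. We write $y_+=\max(y,0)$ and $\ln_+y=\ln\max(y,1)$.

### 2.2 Voting Rules

Ties may be broken arbitrarily. Phragmén and PAV are defined on approval instances.

**Phragmén.** Voters earn money at unit rate, starting from zero. As soon as the supporters of an unselected project hold its cost, they buy it and their balances drop to zero. The rule halts when the next purchase would exceed the budget.

**PAV.** The rule selects a feasible $W$ maximizing $\sum_i\sum_{j=1}^{u_i(W)}1/j$.

**Rule X.** Each voter starts with one unit of money. An unselected project $c$ is *$\rho$-affordable* if exactly its cost is raised when each voter $i$ pays the smaller of $\rho u_i(c)$ and her balance. The rule repeatedly buys a project that is $\rho$-affordable for the least $\rho$, using these payments, until none is affordable.

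### 2.3 Known Proportionality Axioms

**Definition 1 (Justified representation).** Let $W$ be a feasible bundle in an approval instance. Each condition below ranges over all groups $S$ and bundles $T$ that $S$ can afford [Peters et al., 2021; Los et al., 2022].

- *Proportional* (PJR): if $T\subseteq\bigcap_{i\in S}A_i$, then $|W\cap\bigcup_{i\in S}A_i|\ge|T|$.
- *Extended* (EJR): if $T\subseteq\bigcap_{i\in S}A_i$, then $\max_{i\in S}u_i(W)\ge|T|$.
- *Full* (FJR): $\max_{i\in S}u_i(W)\ge\min_{i\in S}u_i(T)$.

A bundle is *priceable* if voters with equal endowments of at least 1 can pay exactly for it, each paying only for projects she supports, so that the supporters of each unselected project retain at most its cost.

**Definition 2 (Laminar PB-instances and LP [Los et al., 2022]).** An approval instance is *laminar* if it can be built by the following steps.

1. Take a *base instance*: all voters have the same ballot, whose cost is at least the budget.
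2. To a laminar instance whose ballots are not all equal, add a project approved by everyone, and raise the budget by its cost.
3. Join two laminar instances that have disjoint voters, disjoint projects and the same budget per voter.

A bundle satisfies *LP* if it consists of a bundle for each base instance together with all projects added by step 2.

By induction, the supporter sets of a laminar instance form a *laminar family*: any two are nested or disjoint.

## 3 Two Measures for PB

### 3.1 Distance from the Core

For bundles $W$ and $T$, let $u_i^+(W,T)=u_i(W)+\max_{c\in T\setminus W}u_i(c)$, where an empty maximum is 0.

**Definition 3 (Core factor).** A bundle $W$ is in the *$\alpha$-core* if, whenever a group $S$ can afford $T$, some $i\in S$ has $u_i(T)\le\alpha u_i(W)$. It is in the *$\alpha$-core-up-to-one* if this holds with $u_i^+(W,T)$ in place of $u_i(W)$.

The *core factor* of a rule on a class of instances is the infimum of the $\alpha$ for which all its winning bundles are in the $\alpha$-core-up-to-one. For a set of axioms, we use all feasible bundles that satisfy them.

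The 1-core is the core. The up-to-one version is the approximation used by Peters et al. [2021].

### 3.2 Distance from Laminarity

Any subfamily of a laminar family contains sets that cover its union exactly once. We measure how nearly this can be done in general.

**Definition 4 (Spread).** An instance has *spread at most $\sigma$*, where $\sigma\geq1$, if for every feasible $T$ there are weights $z_c\ge0$ such that
$$1\le\sum_{c\in T}z_cu_i(c)\le\sigma\qquad\text{for all $i$ with }u_i(T)>0 .$$

**Proposition 1.** *Every instance has spread at most $u_{\max}/u_{\min}$. If positive utilities for the same project differ by a factor of at most $\kappa$, then the spread is at most*

*(a) $k\kappa$, if the supporter sets can be divided into $k$ laminar families;*

*(b) $2\kappa$, if the supporter sets are intervals in some order of the voters.*

*Proof.* For the first claim, take $z_c=1/u_{\min}$. For the others, choose a minimal $T'\subseteq T$ with the same union of supporter sets as $T$. Put $z_c=1/\min_{i\in N_c}u_i(c)$ on $T'$ and $z_c=0$ elsewhere. By minimality, a voter supports at most one project of $T'$ from each laminar family. In case (b) she supports at most two, because among three intervals through a point, one is covered by the other two. ∎

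**Example 1.** Both approval utilities and cost utilities (where $u_i(c)$ is proportional to $\mathrm{cost}(c)$ for $i\in N_c$) have $\kappa=1$. With either, a city whose projects serve nested areas has spread 1. Adding projects that serve disjoint age groups across the city gives spread at most 2.

## 4 Core Factors of Rules

### 4.1 Rule X

For $\sigma\ge1$, let $\alpha_\sigma$ be the solution $\alpha>1$ of
$$\alpha-\ln\bigl(1+\sigma(\alpha-1)\bigr)=e-1. \tag{1}$$
The left side is convex, equals 1 at $\alpha=1$, is at most $e-1$ at $\alpha=e$, and tends to infinity. Hence $\alpha_\sigma$ is unique and at least $e$. From (1),
$$\alpha_1=e,\qquad\alpha_2<3.52,\qquad\alpha_\sigma=\ln\sigma+\ln\ln\sigma+e-1+o(1).$$

**Theorem 1.** *On every PB-instance with additive utilities and spread at most $\sigma$, Rule X returns a bundle in the $\alpha_\sigma$-core-up-to-one.*

As in the usual argument for Lindahl equilibria (see Fain et al. [2016]), we charge the cost of a deviation to the deviating voters. Rule X supplies a separate inequality for each price $\rho$, and different voters need different prices. We therefore consume the deviating projects over time, and apply lower prices at later times. The first lemma gives the schedule and the second gives the prices.

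Call a step function on $[0,\infty)$ a *$\sigma$-stream* if it takes values in $[1,\sigma]$ on some interval $[0,H)$ and is zero afterwards.

**Lemma 1.** *Let the spread be at most $\sigma$ and let $U$ be feasible. There are step functions $z_c\ge0$ for $c\in U$, each of integral 1, such that $m_i(y)=\sum_{c\in U}z_c(y)u_i(c)$ is a $\sigma$-stream for every voter $i$.*

*Proof.* Give each project in $U$ one unit of stock. Apply Definition 4 to the projects that still have stock, and deplete them at the rates $z_c$ until one runs out. Then repeat. Some rate is positive in each phase, so there are at most $|U|$ phases. We have $m_i\in[1,\sigma]$ while a project supported by $i$ has stock, and $m_i=0$ afterwards. ∎

**Lemma 2.** *There is a positive random variable $t$ such that $f(y)=\mathbb E\bigl[(t/y)\mathbf 1_{t\le y}\bigr]$ has the following property. If $b\in[0,1]$ and $m$ is a $\sigma$-stream with $\int m\ge\alpha_\sigma-b$, then $\int mf\ge1-b$.*

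*Proof.* Put $L=\alpha_\sigma-1$, $p=1/\sigma$ and $q=(L+p)/e$. Equation (1) gives $\ln(q/p)=\alpha_\sigma-e\ge0$, so $L=\ln(q/p)+e-1$. Let $t$ have mass $1/L$ at $p$, density $1/(Lt)$ on $(p,q)$, and further mass $(e-2)/L$ at $q$. The total mass is 1, and
$$f(y)=\begin{cases}0&y<p,\\ 1/L&p\le y<q,\\ (e-1)q/(Ly)&y\ge q.\end{cases}$$

Since $\int_0^pm\le1$, we have $\int_p^\infty m\ge L-b$. By shortening the stream we may assume equality. Let $v=\int_q^\infty m$. We claim that $\int_q^\infty mf\ge v/L$.

This is clear if $v=0$. Otherwise $m\ge1$ on $[p,q]$, so $v\le L-(q-p)=(e-1)q$. For $y\geq q$ in the support of $m$ we have $y\le q+\int_q^ym$. As $f$ decreases on $[q,\infty)$, a change of variable gives
$$\int_q^\infty mf\ \ge\ \int_q^{q+v}f\ =\ \frac{(e-1)q}{L}\ln\Bigl(1+\frac vq\Bigr)\ \ge\ \frac vL .$$
The last step uses $\ln(1+z)\ge z/(e-1)$ on $[0,e-1]$, which follows from concavity.

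Adding the integral over $[p,q)$ gives $\int mf\ge(L-b)/L\ge1-b$. ∎

For $\sigma=1$ we have $t=1$, and the case $b=0$ of the lemma is just $\int_1^e dy/y=1$.

*Proof of Theorem 1.* Write $\alpha=\alpha_\sigma$ and let $W$ be the winning bundle. Suppose that $S$ can afford $T$ and that $u_i(T)>\alpha x_i$ for all $i\in S$, where $x_i=u_i^+(W,T)$. Put $U=T\setminus W$. Every $i\in S$ has $u_i(U)>0$, and so $x_i>u_i(W)$.

Let $a_i=u_i(T\cap W)$, let $b_i\in[0,1]$ be what $i$ paid for $T\cap W$, and define
$$r_i=\max\Bigl\{\frac1{x_i},\ \frac{1-b_i}{x_i-a_i}\Bigr\}.$$
Then
$$r_iu_i(U)>r_i(\alpha x_i-a_i)=(\alpha-1)r_ix_i+r_i(x_i-a_i)\ge\alpha-b_i. \tag{2}$$

We first show that for all $c\in U$ and $\rho>0$,
$$\mathrm{cost}(c)>\rho\sum_{i\in S:\ r_i\ge\rho}u_i(c). \tag{3}$$
Pause the rule at the first moment when no unselected project is $\rho'$-affordable for any $\rho'\le\rho$. So far, voters have paid at most $\rho$ per unit of utility. Hence $i\in S$ has spent at most
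$$\min\{\rho u_i(W),\ b_i+\rho(u_i(W)-a_i)\}.$$
If $\rho\le r_i$, one of these two terms is at most $1-\rho(x_i-u_i(W))$, so $i$ still holds at least $\rho u_i(c)$. If (3) failed, then by continuity $c$ would be $\rho'$-affordable for some $\rho'\le\rho$. This proves (3).

For $y>0$, put $\rho=t/y$ in (3), with $t$ from Lemma 2. Taking expectations gives
$$\mathrm{cost}(c)>\sum_{i\in S}u_i(c)\,r_if(r_iy).$$
Multiply by $z_c(y)$ from Lemma 1, integrate over $y$, and sum over $c\in U$:
$$\mathrm{cost}(U)>\sum_{i\in S}\int m_i(y)\,r_if(r_iy)\,dy=\sum_{i\in S}\int m_i(y/r_i)f(y)\,dy .$$
The function $y\mapsto m_i(y/r_i)$ is a $\sigma$-stream with integral $r_iu_i(U)$. By (2) and Lemma 2, $\mathrm{cost}(U)>\sum_{i\in S}(1-b_i)$. Since $\mathrm{cost}(T\cap W)\ge\sum_{i\in S}b_i$, we get $\mathrm{cost}(T)>|S|$, a contradiction. ∎

Proposition 1 now gives the following.

**Corollary 1.** *With approval or cost utilities, the core factor of Rule X is at most $e$ when the supporter sets are laminar, and below 3.52 when they are intervals.*

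**Remark 1.** At $\alpha=4\ln(2\sigma)$, the left side of (1) is at least $\frac34\alpha-\ln\alpha+\ln2>1.75>e-1$. Hence $\alpha_\sigma<4\ln(2\sigma)$. Taking $\sigma=u_{\max}/u_{\min}$ shows that Theorem 1 improves the bound of Peters et al. [2021] on every instance.

The bound is tight at both ends of its range.

**Theorem 2.** *The core factor of Rule X on laminar PB-instances is exactly $e$. On instances of spread at most $\sigma$, it is $\ln\sigma+\ln\ln\sigma+e-1+o(1)$ as $\sigma\to\infty$. Both lower bounds hold on approval instances in which Rule X spends the whole budget.*

In particular, spending leftover money cannot improve these factors.

### 4.2 Phragmén and PAV

**Theorem 3.** *Let $W$ be returned by Phragmén on any approval instance. If $S$ can afford $T$, then some $i\in S$ has $u_i(T)\le2u_i(W)+1$. The core factor of Phragmén is exactly 2, both on all approval instances and on laminar PB-instances.*

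Like Skowron's [2021] analysis of cohesive groups, the proof uses a quadratic quantity. Here it is a voter's average balance, which serves as her personal price.

*Proof of the upper bound.* Assume $W\ne C$, and let $\tau$ be the halting time. The money earned covers $W$ and the project that would exceed the budget, so $\tau>1$.

Let $\pi_i$ be the average balance of voter $i$ over $[0,\tau]$. The supporters of a project $c\notin W$ never hold more than its cost, so $\sum_{i\in N_c}\pi_i\le\mathrm{cost}(c)$. Charge each $i\in S$ her actual payments for $T\cap W$, plus $\pi_i$ for each project in $A_i\cap(T\setminus W)$. The charges sum to at most $\mathrm{cost}(T)\le|S|$, so some $i\in S$ is charged at most 1.

Put $x=u_i(W)+1$. The purchases of $i$ cut $[0,\tau]$ into intervals of lengths $d_1,\dots,d_x\ge0$. The first $x-1$ lengths are her payments, and $\pi_i=\sum_jd_j^2/(2\tau)$.

Suppose $u_i(T)\ge2x$. If she approves $a$ projects in $T\cap W$, she approves at least $x+(x-a)$ in $T\setminus W$. Her charge is therefore at least
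$$x\pi_i+\sum_{j=1}^x\min(d_j,\pi_i).$$
The first term is at least $\tau/2$ by Cauchy–Schwarz. Since $\min(d,\pi)\ge d-d^2/(4\pi)$, the second is at least $\tau-\tau/2$. So her charge is at least $\tau>1$, a contradiction. Hence $u_i(T)\le2x-1$. ∎

PAV has factor 2 in MWV, but with costs it does not even approximate EJR [Peters et al., 2021]. It behaves no better on laminar instances.

**Proposition 2.** *The core factor of PAV on laminar PB-instances is unbounded.*

## 5 Relations Between Axioms

We now ask which axioms force a bundle to be close to the core. None of LP, PJR, EJR and priceability does so alone.

**Proposition 3.** *On laminar PB-instances, LP together with priceability has unbounded core factor. So does EJR together with priceability.*

The two axioms that Los et al. [2022] extended to PB do suffice in combination.

**Theorem 4.** *In a laminar PB-instance, every bundle satisfying LP and PJR is in the 2-core. The core factor of this pair of axioms on these instances is exactly 2.*

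*Proof of the upper bound.* Let $W$ satisfy both axioms and let $S$ afford $T$. The voter sets $G_1,\dots,G_r$ of the base instances partition $N$, and voters in the same $G_j$ have the same ballot. By LP, every project in $T\setminus W$ belongs to a base instance. Let $T_j$ consist of those in the $j$th.

As $\sum_j\mathrm{cost}(T_j)\le|S|$, some non-empty $S\cap G_j$ can afford $T_j$. For $i\in S\cap G_j$, PJR gives $u_i(W)\ge|T_j|$. Hence $u_i(T)\le u_i(W)+|T_j|\le2u_i(W)$. ∎

Strengthening EJR to FJR also gives a constant.

**Theorem 5.** *In a laminar PB-instance, every bundle satisfying FJR is in the 4-core. The core factor of FJR on these instances is exactly 4.*

*Proof of the upper bound.* Let $W$ satisfy FJR, and suppose $u_i(T)>4u_i(W)$ for all $i\in S$. List $T$ by non-increasing number of supporters. Let the *height* of $c$ be the number of projects $d$ listed no later than $c$ with $N_d\supseteq N_c$. By laminarity, voter $i$ approves exactly one project of each height $1,\dots,u_i(T)$.

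For $j\ge0$, let $T_j$ contain the projects of heights $2^j,\dots,2^{j+1}-1$. Let $S_j$ contain the voters in $S$ for whom $j$ is the least index with $u_i(W)<2^j$. Each $i\in S_j$ has $u_i(T)\ge2^{j+1}-1$, and hence $u_i(T_j)=2^j$. FJR gives $\mathrm{cost}(T_j)>|S_j|$ whenever $S_j\neq\emptyset$. Summing over $j$ shows that $S$ cannot afford $T$. ∎

**Remark 2.** This is the doubling technique familiar from online bidding, where 4 and $e$ are the optimal deterministic and randomized ratios [Chrobak et al., 2008]. Theorem 1 with $\sigma=1$ plays the role of the randomized bound.

## 6 Conclusions and Future Work

Unequal costs take away the exact core guarantees of Phragmén and Rule X on laminar instances, but only by factors of 2 and $e$, up to one project. Phragmén keeps its factor on all approval instances. For Rule X, the logarithmic loss is controlled by how voters' interests overlap, whatever the budget and the costs.

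Two questions remain. We have not determined the exact factor of Rule X for fixed $\sigma>1$, or on voter-interval instances. Also, our lower bounds use approval utilities, so the constants in Corollary 1 may be improvable for cost utilities.

## A Proofs of the Lower Bounds

We begin with a test for Definition 2.

**Lemma 3.** *An approval instance is laminar if its supporter sets form a laminar family, each voter's private projects cost at least 1 in total, and each voter $i$ satisfies*
$$\sum_{c\in A_i:\ |N_c|\ge2}\frac{\mathrm{cost}(c)}{|N_c|}<1 .$$

*Proof.* We run the construction backwards, keeping the budget per voter in $(0,1]$. A part with one voter is a base instance, because of her private projects. Consider a part with at least two voters.

If some remaining project $c$ is approved by the whole part, remove it. The ballots still differ. The budget per voter falls by $\mathrm{cost}(c)/|N_c|$, and stays positive by hypothesis.

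Otherwise, the maximal supporter sets divide the part into at least two smaller parts. We separate these and give each the same budget per voter. ∎

### Theorem 2 (Rule X)

A *shape* is a bounded random vector $h\in[0,\infty)^k$ such that
$$\Phi(t):=\mathbb E\sum_{j=1}^kt\ln_+(h_j/t)\le1\qquad\text{for all }t>0 .$$

**Lemma 4.** *Suppose a shape always has $\sum_jh_j\ge\alpha$, and let $0<\alpha'<\alpha$. Then there is an approval instance of spread at most $k$, laminar if $k=1$, on which Rule X spends the whole budget and returns a bundle outside the $\alpha'$-core-up-to-one.*

*Proof.* Multiply $h$ by a factor slightly below 1, which multiplies $\sup\Phi$ by that factor. Round the coordinates down to a fine grid, perturb the probabilities to rational ones, and apply a uniformly random cyclic shift to the coordinates. The perturbation has a uniformly small effect on $\Phi$, since $t\ln_+(h_j/t)\le h_j$.

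We may thus assume that $h$ has finite support and rational probabilities, that $\sum_jh_j\ge\alpha''>\alpha'$, and that for some rational $\gamma<1$,
$$\mathbb E\,[t\ln_+(h_j/t)]<\gamma/k\qquad\text{for all $j$ and }t. \tag{4}$$
Let $B$ be an integer bounding all coordinates. Choose an integer $M\ge1$ such that $\alpha''(x-1)-k>\alpha'(x+1)$ for all $x>M$.

*The instance.* Let $K>M$ be a large integer. For each integer $x\in(M,K]$ and each value of $h$, create $Q\Pr(h)/x$ *regular* voters of *level* $x$ and type $h$. Here $Q$ is chosen to make all these numbers integers. Let $n_0=Q\sum_{x=M+1}^K1/x$ be the number of regular voters.

Let $T$ consist of projects $c_{j,s}$ of cost $\gamma Q/(ks)$, for $1\le j\le k$ and $1\le s\le BK$. A regular voter of level $x$ and type $h$ approves $c_{j,s}$ if and only if $s\le h_j(x-1)$. We have $\mathrm{cost}(T)/Q=\gamma\ln K+O(1)$ and $n_0/Q=\ln K+O(1)$. So we can fix $K$ with $\mathrm{cost}(T)<n_0$.

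Add $n_0$ *extra* voters who approve all of $T$. Their level is an integer $K'>K$ with $2n_0/K'<\min_{c\in T}\mathrm{cost}(c)$. Finally, give each voter of level $x$ exactly $x$ private projects, each of cost $1/x$.

For each $j$ the supporter sets of the $c_{j,s}$ are nested, and the private projects can join any one of these families. So the spread is at most $k$. Every project in $T$ has at least $n_0$ supporters, so Lemma 3 applies when $k=1$.

*The outcome.* Suppose Rule X has bought only private projects so far. Let $x$ be the largest level of a voter with an unbought private project. That project is $(1/x)$-affordable, and all voters of higher level have no money left.

If $x=K'$, no project in $T$ is affordable at any $\rho\le1/x$, by the choice of $K'$. If $x\le K$, the number of supporters of $c_{j,s}$ with level at most $x$ is at most
$$Q\,\mathbb E\sum_{y\le x:\ h_j(y-1)\ge s}\frac1y\ \le\ Q\,\mathbb E\ln_+\frac{h_jx}{s}\ <\ x\cdot\mathrm{cost}(c_{j,s}),$$
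by (4) with $t=s/x$. Again no project in $T$ is affordable at any $\rho\le1/x$.

The next purchase is therefore private. By induction, the outcome $W$ consists of all private projects and uses all the money.

The regular voters can afford $T$. A regular voter of level $x$ has $u_i^+(W,T)\le x+1$ and $u_i(T)\ge\alpha''(x-1)-k>\alpha'(x+1)$. ∎

*Proof of Theorem 2.* The upper bounds follow from Theorem 1 and Proposition 1. For $k=1$, the constant $h=e$ is a shape, because $t\ln_+(e/t)\le1$. Lemma 4 then gives the lower bound $e$.

Now let $k=\lfloor\sigma\rfloor$ be large, and put
$$\Lambda=\ln k+\ln\ln k+e-1,\qquad q=\frac{\Lambda-1}{e},\qquad\nu=\frac q{q-1},\qquad J=\lceil\ln k\rceil .$$
It suffices to find a shape whose sum is always at least $\Lambda-o(1)$.

Let $\eta(z)=q/(1+(q-1)z)$. Then $\eta(z)\le\nu/z$ and $\int_0^y\eta=\nu\ln(1+(q-1)y)$. Put
$$\bar X=\int_0^J\eta=O(\ln\ln k),\qquad I=\int_J^k\eta=(1+o(1))\ln k .$$

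With probability $1/q$, take $h=(eq,1/k,\dots,1/k)$, whose sum is $\Lambda-1/k$. With the remaining probability $1/\nu$, draw $\xi$ uniformly from $[0,1]$ and set
$$h_j=\eta(j-1+\xi)\quad(j\le J),\qquad X=\sum_{j\le J}h_j,\qquad\lambda=1+\frac{\bar X-X}{I},$$
$$h_{J+j}=\eta(J+j/\lambda)\quad(1\le j\le k-J).$$
In this second case $\mathbb EX=\bar X$, so $\mathbb E\lambda=1$. Also $0\le X\le q+\bar X$ and $q<I$, so $0<\lambda\le1+o(1)$ uniformly in $\xi$.

*The sum in the second case.* As $\eta$ decreases,
$$\sum_{j>J}h_j\ \ge\ \lambda\int_J^{J+(k-J)/\lambda}\eta\ -\ \eta(J)\ \ge\ \lambda\bigl(I-\nu\ln_+\lambda\bigr)-\frac\nu J\ =\ \lambda I-o(1).$$
For the middle step, the upper limit of integration is at least $k$ if $\lambda\le1$, and at least $k/\lambda$ otherwise. Therefore
$$\sum_jh_j\ \ge\ \bar X+I-o(1)=\Bigl(1+\frac1{q-1}\Bigr)\ln\bigl(1+(q-1)k\bigr)-o(1).$$
The logarithm equals $\ln k+\ln\ln k-1+o(1)$, and its quotient by $q-1$ tends to $e$. So the sum is at least $\Lambda-o(1)$.

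*The bound on $\Phi$.* Let $D(s)$ be the expected number of coordinates that are at least $s$, so that $\Phi(t)=t\int_t^\infty D(s)\,ds/s$. There are three ranges.

- For $s\le1/k$, we have $D(s)\le k\le1/s$.
- For $1/k<s\le q$, we have $\eta(z)\ge s$ exactly when $z\le Z:=\nu(1/s-1/q)$. In the second case the expected count is at most $\min(J,Z)+\mathbb E[\lambda](Z-J)_+=Z$. Hence $D(s)\le1/q+Z/\nu=1/s$.
- For $s>q$, we have $D(s)=1/q$ up to $eq$, and $D(s)=0$ beyond.

For $t\le q$ this gives $\Phi(t)\le t(1/t-1/q+1/q)=1$. For $t>q$ it gives $\Phi(t)=(t/q)\ln_+(eq/t)\le1$. So $h$ is a shape. ∎

### Theorem 3 (Phragmén)

We stagger the voters' purchases, in the spirit of Skowron [2021]. Fix an integer $x\ge2$, and let $n=4x$ and $\delta=1/x$. Voter $i\in\{1,\dots,n\}$ has one private project of cost $i\delta/n$ and $x+1$ of cost $\delta$. A set $T$ of $2x-1$ further projects, each of cost $\delta(n+2)/2$, is approved by everyone. Then $\mathrm{cost}(T)=n-1/x$, and the instance is laminar by Lemma 3.

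As long as only private projects are bought, voter $i$ buys at times $i\delta/n+j\delta$ for $j=0,1,\dots$. Her balance is at most the time elapsed since the previous point of $i\delta/n+\delta\mathbb Z$. These $n$ bounds lie in $(0,\delta]$ and are spaced $\delta/n$ apart, so they sum to at most $\delta(n+1)/2$. Hence no project in $T$ becomes affordable.

The rule halts by time $(x+1)\delta$, since otherwise every voter would have spent more than 1. Thus $u_i(W)\le x+1$ for all $i$. The factor is at least $(2x-1)/(x+2)$, which tends to 2. ∎

### Proposition 2 (PAV)

Let $n-1$ voters approve only one common project, of cost $n$. Give the last voter $x$ private projects of cost $1/x$. This instance is a join of two base instances. If $n-1>\sum_{j\le x}1/j$, PAV selects the expensive project. The last voter then gets utility 0, although she can afford utility $x$. ∎

### Proposition 3 (LP, EJR and priceability)

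For LP, take two voters and a common project of cost $2-2/x$, with $x\ge2$. Give each voter $x$ private projects of cost $1/x$. The instance is laminar by Lemma 3. The common project and one private project per voter form an LP bundle. It is priceable, with each voter spending exactly 1. Each voter gets utility 2 and can afford utility $x$.

For EJR, let the voters be the leaves of a complete $(d+2)$-ary tree of depth $d$. Each inner node has a project $c$, approved by the leaves below it, of cost $|N_c|/(d+1)$. Each voter also has one private project of cost 1. The instance is laminar by Lemma 3, and the bundle $W$ of all private projects is priceable.

If all members of a group $S$ approve two distinct projects, the one higher in the tree costs at least $(d+2)|S|/(d+1)>|S|$. So no group can afford two commonly approved projects, and $W$ satisfies EJR. Yet $N$ can afford all the inner projects, which give every voter utility $d$ instead of 1. ∎

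### Theorem 4 (LP and PJR)

Let $x\ge2$ and $n=2x(x+1)$. Everyone approves $x$ *cheap* projects of cost 2 and one project of cost $2x^2-2x$. Each voter also has $x+1$ private projects of cost $1/(x+1)$. The common projects cost $x/(x+1)$ per voter, so the instance is laminar by Lemma 3.

Let $W$ contain all common projects and one private project per voter. Then $W$ satisfies LP, and $u_i(W)=x+2$. It also satisfies PJR: a group of two or more voters agrees only on selected projects, and a single voter can afford at most $x+1$ projects.

The cheap projects together with $x$ private projects per voter cost exactly $n$, and give everyone utility $2x$. The factor is at least $2x/(x+3)$, which tends to 2. ∎

### Theorem 5 (FJR)

Fix $\alpha\in(1,4)$, a rational $\gamma$ with $\ln\alpha/\ln4<\gamma<1$, and a large integer $M$. As in Lemma 4, create $Q/x$ regular voters of each level $x\in(M,K]$, and let $n_0$ be their number. Let $T=\{c_1,\dots,c_{4K}\}$, where $\mathrm{cost}(c_s)=\gamma Q/s$. Choose $K$ so large that $\mathrm{cost}(T)<n_0$. A regular voter of level $x$ approves $c_s$ if and only if $s+1\le\alpha(x-1)$.

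Add $n_0$ extra voters of level $4K$ who approve all of $T$. Give each voter of level $x$ exactly $x$ private projects of cost 2, and let $W$ consist of these private projects. To make $W$ feasible, add $\mathrm{cost}(W)$ *idle* voters, each approving only one new private project of cost 2. The instance is laminar by Lemma 3.

The regular voters can afford $T$, and one of level $x$ has
$$\frac{u_i(T)}{u_i^+(W,T)}\ \ge\ \frac{\alpha(x-1)-2}{x+1}.$$
This is arbitrarily close to 4 for suitable $\alpha$ and $M$. It remains to show that $W$ satisfies FJR.

Suppose that $S$ can afford $T'$, and that $u_i(W)<\beta\le u_i(T')$ for all $i\in S$, with $\beta$ an integer. Delete from $S$ every voter with a private project in $T'$, and delete those projects. Each deleted voter saves a cost of at least 2. So the remaining group is non-empty and can afford the remaining bundle, and we rename them $S$ and $T'$. All members of $S$ are now regular, since idle and extra voters cannot improve on $W$ using $T$ alone.

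Let $g-1$ be the least number of projects of $T$ approved by a member of $S$, and put $t=\beta/g$. The bundle $T'$ contains at least $\beta$ of $c_1,\dots,c_{g-1}$. Hence $t<1$ and
$$\mathrm{cost}(T')\ \ge\ \sum_{s=g-\beta}^{g-1}\frac{\gamma Q}{s}\ \ge\ \gamma Q\ln\frac1{1-t}\ \ge\ \gamma Q\ln(4t)\ >\ Q\ln(\alpha t).$$
The last step uses $\gamma\ln4>\ln\alpha$ and $\gamma\ln t>\ln t$.

On the other hand, every member of $S$ has a level $x$ with $g/\alpha+1\le x<\beta$. Summing $Q/x$ over these levels gives $|S|\le Q\ln(\alpha t)$. So $S$ cannot afford $T'$, a contradiction. ∎
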